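\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\SRev}{\textnormal{\textsc{SRev}}}
\newcommand{\SubD}{\textnormal{\textsc{SubmodDRev}}}
\newcommand{\Sub}{\textnormal{\textsc{SubmodRev}}}
\newcommand{\AMon}{\textnormal{\textsc{AMonRev}}}
\newcommand{\Sadd}{\textnormal{\textsc{SubaddRev}}}

\begin{document}

\title{Allocation Monotonicity and Submodular Pricing:\\ Worst-Case Revenue Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
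\maketitle

\begin{abstract}
When $k$ goods are sold to one additive buyer, allocation monotonicity (a higher valuation never gets less of any good) is known to lie, up to tie breaking, between two conditions on prices: submodularity, which is sufficient, and separable subadditivity, which is necessary. We show that for correlated values neither condition approximates it in revenue. Allocation-monotonic mechanisms may earn $\Omega(\log k)$ times as much as all submodular mechanisms, and separably subadditive mechanisms may earn $\Omega(\log k)$ times as much as all allocation-monotonic ones. Both orders are the largest possible. We also show that the largest factor gained by using lotteries is $\Theta(\log k)$ among allocation-monotonic mechanisms and $\Theta(\log\log k)$ among submodular mechanisms, although the two classes yield the same revenue without lotteries.
\end{abstract}

\tableofcontents

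\section{Introduction}

A seller offers $k$ goods to a single buyer whose value for a set of goods is the sum of his values for its members. The seller knows the joint distribution of these values, which may be correlated in any way, and maximizes expected revenue. For one good a posted price is optimal (Myerson 1981). For several goods the seller may need lotteries, simple mechanisms may lose almost all the revenue (Briest, Chawla, Kleinberg, and Weinberg 2015; Hart and Nisan 2019), and an optimal mechanism may charge less to a buyer with higher values (Hart and Reny 2015).

Ben Moshe, Hart, and Nisan (2022), henceforth BHN, study a natural class of mechanisms in which the last phenomenon cannot occur. A mechanism is \emph{allocation monotonic} if raising the buyer's values never lowers his probability of getting any good. BHN relate this property to the shape of the prices. With favorable tie breaking, their Theorem C says that
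\[
\text{submodular}\ \Longrightarrow\ \text{allocation monotonic}\ \Longrightarrow\ \text{separably subadditive},
\]
and that the first implication is an equivalence for deterministic mechanisms. Together with the proof of their Theorem D, which uses a result of Chawla, Teng, and Tzamos (2022), this gives, for every distribution,
\begin{equation}\label{eq:chain}
\begin{split}
\SRev\le\SubD&\le\Sub\le\AMon\\
&\le\Sadd\le 2\ln(2k)\cdot\SRev .
\end{split}
\end{equation}
The five quantities are the maximal revenues from selling separately and from deterministic submodular, submodular, allocation-monotonic, and separably subadditive mechanisms.

BHN give examples of mechanisms showing that neither implication can be reversed. Such examples leave open whether the seller ever has much to gain from the larger classes. Bundling is deterministic and submodular, and it can already earn $\Omega(\log k)\cdot\SRev$ (Hart and Nisan 2017). The whole logarithm in (\ref{eq:chain}) might therefore belong to the first inequality, in which case submodular prices would describe allocation monotonicity up to a constant factor in revenue. We determine the order of the largest gap in each of the three inequalities that follow it. All three are unbounded.

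A small gap appears already with three goods.

\begin{example}\label{ex:three}
\emph{Two tickets that share a good.} The seller offers two tickets, each at price $1$. The first gives good $1$ and half of good $3$ (that is, probability $1/2$ of getting it). The second gives good $2$ and the other half of good $3$. The buyer takes each ticket that is worth at least $1$ to him, and so the mechanism is allocation monotonic. Let the valuations $(1,1,0)$ and $(0,0,2)$ have probability $1/3$ each, and let $(1/2,0,1)$ and $(0,1/2,1)$ have probability $1/6$ each. The tickets earn $20/12$, whereas no submodular mechanism earns more than $19/12$ (see Appendix \ref{a:three}).
\end{example}

The tickets treat the two halves of good $3$ as different objects, while the submodularity inequality treats them as the same half. Our main result shows that this difference can account for the entire logarithm (see Theorem \ref{th:A} in Section \ref{s:A}):

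\begin{quote}
$\bullet$ \textbf{Result A.} \emph{There are $k$-good valuations $X$ for which}
\[
\AMon(X)\ \ge\ \Omega(\log k)\cdot\Sub(X).
\]
\end{quote}

Thus the $O(\log k)$ bound of BHN on the allocation-monotonic revenue cannot be improved even if separate selling is replaced by the best submodular mechanism, with lotteries and with a menu of any size. Since deterministic allocation-monotonic mechanisms are submodular, it also follows that the largest factor gained by lotteries among allocation-monotonic mechanisms is $\Theta(\log k)$.

On the other side, BHN obtain two necessary conditions for allocation monotonicity: separable subadditivity, and \emph{monotonicity} of the payment. Even together, and without lotteries, these conditions admit mechanisms that earn far more (see Theorem \ref{th:B} in Section \ref{s:B}):

\begin{quote}
$\bullet$ \textbf{Result B.} \emph{There are $k$-good valuations $X$ from which a deterministic, monotonic, and separably subadditive mechanism extracts the full surplus, and}
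\[
\Sadd(X)\ \ge\ \Omega(\log k)\cdot\AMon(X).
\]
\end{quote}

By (\ref{eq:chain}), Results A and B are tight up to constant factors. The remaining gap has a different order (see Theorem \ref{th:C} in Section \ref{s:C}):

\begin{quote}
$\bullet$ \textbf{Result C.} \emph{Every $k$-good valuation $X$ satisfies}
\[
\Sub(X)\ \le\ O(\log\log k)\cdot\SubD(X),
\]
\emph{and there are valuations for which this order is attained.}
\end{quote}

All our lower bounds use correlated values with finite support. Correlation is needed, since for independent goods the better of separate selling and bundling earns a constant fraction of the optimal revenue (Babaioff, Immorlica, Lucier, and Weinberg 2014).

The closest earlier lower bound is that of Chawla, Teng, and Tzamos (2022). They show that deterministic subadditive prices may earn $\Omega(\log k)$ times as much as every mechanism that can be described with $2^{o(k^{1/6})}$ bits. The classes in (\ref{eq:chain}) have no limit on description length, and so that result does not separate them. Our arguments rely instead on inequalities that hold throughout each class. Babaioff, Nisan, and Rubinstein (2018) compare deterministic submodular mechanisms with all deterministic mechanisms. They show that submodularity costs nothing for two independent goods, may cost a factor of $3/2$ for two correlated goods, and may cost revenue for three i.i.d.\ goods. Techniques taken from other work are credited where they are used.

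Section \ref{s:prelim} sets up the model and proves a revenue bound that serves for both Results A and B. Sections \ref{s:A}, \ref{s:B}, and \ref{s:C} prove the three results, and Section \ref{s:open} lists some remaining questions. Two short proofs are deferred to the appendices.

\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

We use the notation of BHN. The goods are $K=\{1,\dots,k\}$, and a \emph{random valuation} $X$ takes values in $\R_+^k$. For $x\in\R_+^k$ and $A\subseteq K$ put $x(A):=\sum_{i\in A}x_i$ and $\|x\|:=x(K)$. We write $e^i$ for the $i$-th unit vector, $\one_A$ for the indicator vector of $A$, and $\vee,\wedge$ for the coordinatewise maximum and minimum.

A \emph{mechanism} $\mu=(q,s)$ has an allocation function $q:\R_+^k\to[0,1]^k$ and a payment function $s:\R_+^k\to\R_+$, both measurable. Its \emph{buyer payoff function} $b(x):=q(x)\cdot x-s(x)$ must satisfy $b(x)\ge0$ (IR) and $b(x)\ge q(y)\cdot x-s(y)$ (IC) for all $x,y$. The buyer payoff functions are exactly the continuous, convex, nondecreasing functions with $b(\mathbf 0)=0$ that are \emph{nonexpansive}, meaning that $b(y)-b(x)\le\|y-x\|$ for $x\le y$. A mechanism is \emph{seller favorable} if its payments are the highest among the mechanisms with the same $b$. In that case, if $g\in[0,1]^k$ and the affine function $y\mapsto g\cdot y-\pi$ lies below $b$ and touches it at $x$, then $s(x)\ge\pi$.

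The revenue of $\mu$ is $R(\mu;X):=\E[s(X)]$, and the revenue of a class of mechanisms is the supremum over the class. For a single good the optimal revenue is $\Rev(X_i)=\sup_t t\,\Prob[X_i\ge t]$, and $\SRev(X)=\sum_i\Rev(X_i)$.

Our constructions may use fewer than $k$ goods. The other goods then have value $0$. The mechanisms that we build ignore them, and our upper bounds apply unchanged to mechanisms for all $k$ goods.

\subsection{Classes of Mechanisms}

A \emph{pricing function} of $\mu$ is a function $p:[0,1]^k\to[0,\infty]$ with $s(x)=p(q(x))$ and $b(x)=\max_g(g\cdot x-p(g))$ for all $x$. Exactly one pricing function of $\mu$ is nondecreasing, convex, and lower semicontinuous (BHN, Proposition A.1). It is called \emph{canonical}, and it satisfies $p(\mathbf 0)=0$. The mechanism $\mu$, with canonical pricing function $p$, is
\begin{itemize}
\item \emph{monotonic} if $s$ is nondecreasing;
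\item \emph{allocation monotonic} if $q$ is nondecreasing;
\item \emph{submodular} if $p(g)+p(h)\ge p(g\vee h)+p(g\wedge h)$ for all $g,h$;
\item \emph{separably subadditive} if $p(g+h)\le p(g)+p(h)$ whenever $g\wedge h=\mathbf 0$.
\end{itemize}
It is \emph{deterministic} if $q$ takes values in $\{0,1\}^k$. A deterministic submodular mechanism sells sets of goods at the nondecreasing submodular prices $f(A)=p(\one_A)$. Conversely, any finite, nondecreasing, submodular set function $f$ with $f(\emptyset)=0$ yields such a mechanism.\footnote{Its canonical pricing function is $p(g)=\int_0^1f(\{i:g_i\ge\theta\})\,\mathrm d\theta$. This function is convex by Lov\'asz (1983), and it inherits submodularity from $f$.}

A function is \emph{supermodular} if its negative is submodular. We use the following facts (BHN, Propositions 4.1 and 4.3).
\begin{description}
\item[(F1)] If $\mu$ is allocation monotonic or submodular, then $b$ is supermodular.
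\item[(F2)] Every supermodular buyer payoff function comes from a mechanism that is allocation monotonic and seller favorable.
\end{description}
For $y,z\in\R_+^k$ write
\[
b(z\mid y):=b(y+z)-b(y).
\]
When $b$ is convex and supermodular, $b(z\mid y)$ is nondecreasing in $y$. This property is called \emph{ultramodularity} (Marinacci and Montrucchio 2005; BHN, Section 2.5). It implies that
\begin{equation}\label{eq:superadd}
b(z+z'\mid y)\ge b(z\mid y)+b(z'\mid y).
\end{equation}

\subsection{Multilevel Valuations}

Let $\rho\ge2$, and let $V_1,\dots,V_L$ be random vectors in $\R_+^k$ such that $\|V_n\|=m$ always. The \emph{multilevel valuation} with ratio $\rho$ equals $\rho^nV_n$ with probability $\rho^{-n}$, for $n=1,\dots,L$, and equals $\mathbf 0$ otherwise. Its full surplus is $\E\|X\|=Lm$. Given a mechanism, define
\[
\gamma_n(v):=\frac{\E[b(vV_n)]}{vm}\qquad(v>0).
\]
This is the share of his value that a buyer with valuation $vV_n$ keeps. It lies in $[0,1]$, and it is nondecreasing in $v$ because $b$ is convex and $b(\mathbf 0)=0$.

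The next lemma bounds the revenue of a mechanism that cannot favor the low levels over the high ones. Its proof extends the telescoping sum in Example 6.2 of BHN.

\begin{lemma}\label{l:tel}
Let $X$ be a multilevel valuation with ratio $\rho$, and let $\varepsilon\ge0$. If $\mu$ satisfies
\begin{equation}\label{eq:compare}
\gamma_n(v)\le\tfrac12\gamma_n(\rho v)+\tfrac12\gamma_{n'}(\rho v)+\varepsilon
\end{equation}
for all $v>0$ and $1\le n<n'\le L$, then $R(\mu;X)\le(6+4L\varepsilon)\,m$.
\end{lemma}

\begin{proof}
Put $c_n:=\gamma_n(\rho^n)$ for $n\le L$, and $c_n:=1$ for $n>L$. By IC we have $b(\rho x)\ge\rho b(x)+(\rho-1)s(x)$. Since $\rho/(\rho-1)\le2$, this gives
\[
R(\mu;X)\le2m\sum_{n=1}^L\big(\gamma_n(\rho^{n+1})-c_n\big).
\]
For every $j\ge1$,
\[
\gamma_n(\rho^{n+j})\le\tfrac12\gamma_n(\rho^{n+j+1})+\tfrac12c_{n+j+1}+\varepsilon .
\]
This is (\ref{eq:compare}) when $n+j+1\le L$, and otherwise it holds because $\gamma_n$ is nondecreasing and at most $1$. Iterating, $\gamma_n(\rho^{n+1})\le\sum_{j\ge1}2^{-j}c_{n+j+1}+2\varepsilon$. Finally, $\sum_{n=1}^L(c_{n+j+1}-c_n)\le j+1$ and $\sum_{j\ge1}2^{-j}(j+1)=3$, and so $R(\mu;X)\le2m(3+2L\varepsilon)$.
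\end{proof}

\section{Allocation Monotonicity versus Submodularity}\label{s:A}

In this section we prove the main result.

\begin{theorema}\label{th:A}
There is a constant $c>0$ such that for every $k\ge2$ some $k$-good random valuation $X$ with finite support satisfies
\[
\AMon(X)\ge c\ln k\cdot\Sub(X)>0 .
\]
\end{theorema}

The goods will be the lines of a configuration of points and lines. The allocation-monotonic mechanism sells points, which play the role of the tickets in Example \ref{ex:three}: a point gives one eighth of every line through it. A buyer who wants many lines through the same point thus pays little per line. We will see that a submodular mechanism that grants him such a discount must extend it to buyers who want arbitrary lines.

\subsection{The Valuation}

Let $L$ be a large integer, and put
\[
m:=4^{3L},\qquad N:=4^{8L}.
\]
There are $LN$ \emph{points}, arranged in $L$ columns of size $N$. A \emph{line} is a set with one point in each column. The following lemma is proved in Appendix \ref{a:lines} by choosing lines at random.

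\begin{lemma}\label{l:lines}
For all large $L$ there is a family of $N^3$ lines such that:
\begin{description}
\item[(i)] any two points in different columns lie together on at least $N/2$ and at most $2N$ of the lines;
\item[(ii)] for each $j\le Lm+1$, any $j$ of the lines cover at least $(L-7)j$ points.
\end{description}
\end{lemma}

Fix such a family. From now on ``line'' means one of its members, and these are the goods. By (i), each point lies on at least $N^2/2$ and at most $2N^2$ lines.

A \emph{$d$-pencil with center $u$} is the random vector $e^{\ell_1}+\dots+e^{\ell_d}$, where $\ell_1,\dots,\ell_d$ are independent uniform lines through the point $u$. When no center is specified, it is drawn from the distribution $\nu$ of a uniform point on a uniform line. Thus $\nu(u)\ge1/(2LN)$ for all $u$, and each $\ell_j$ is uniformly distributed over all lines.

For $n=1,\dots,L$ put
\[
d_n:=4^{L+1-n},\qquad t_n:=m/d_n,
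\]
and let $V_n$ be the sum of $t_n$ independent $d_n$-pencils. Then $\|V_n\|=m$ and $t_n/d_n\ge4^L\ge2L^2$. Let $X$ be the resulting multilevel valuation with ratio $\rho=4$.

\subsection{Revenue of Submodular Mechanisms}

For $y,z,z'\in\R_+^k$ define
\[
I_y(z,z'):=b(y+z+z')-b(y+z)-b(y+z')+b(y).
\]
By (\ref{eq:superadd}), this is nonnegative when $b$ is supermodular. The next lemma is the only step that needs the submodularity of $p$, and not just the supermodularity of $b$.

\begin{lemma}\label{l:sort}
Let $\mu$ be submodular and $L\ge3$. For every good $i$, every $v>0$, and all $y,z_1,\dots,z_L\in\R_+^k$,
\[
L\cdot b(2ve^i\mid y)\ \ge\ 2\sum_{a=1}^Lb(ve^i\mid y+z_a)-2v-\sum_{a<a'}I_y(z_a,z_{a'}).
\]
\end{lemma}

\begin{proof}
Let $g^a:=q(y+z_a+ve^i)$, and let $\theta_a$ be its $i$-th coordinate. Fix $a\ne a'$. The valuation $y+2ve^i$ can buy $g^a\wedge g^{a'}$, and the valuation $y+z_a+z_{a'}$ can buy $g^a\vee g^{a'}$. By the submodularity of $p$,
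\begin{align*}
&b(y+2ve^i)+b(y+z_a+z_{a'})\\
&\qquad\ge g^a\cdot(y+z_a)+g^{a'}\cdot(y+z_{a'})+2v\min\{\theta_a,\theta_{a'}\}-p(g^a)-p(g^{a'})\\
&\qquad=b(y+z_a+ve^i)+b(y+z_{a'}+ve^i)-v|\theta_a-\theta_{a'}| .
\end{align*}
Equivalently,
\begin{equation}\label{eq:pair}
b(2ve^i\mid y)\ge b(ve^i\mid y+z_a)+b(ve^i\mid y+z_{a'})-v|\theta_a-\theta_{a'}|-I_y(z_a,z_{a'}).
\end{equation}
Renumber so that $\theta_1\le\dots\le\theta_L$, and add (\ref{eq:pair}) over the $L$ distinct pairs $\{1,2\},\{2,3\},\dots,\{L,1\}$. The differences $|\theta_a-\theta_{a'}|$ add up to at most $2$, and $I_y\ge0$ for the remaining pairs.
\end{proof}

Inequality (\ref{eq:pair}) is an analogue of the standard entropy inequality $H(Z)\le H(Z|A)+H(Z|B)+I(A;B)$. We make the terms $I_y$ small by conditioning on sufficiently many independent pencils, as in the correlation-reduction arguments of Montanari (2008) and Raghavendra and Tan (2012).

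\begin{proposition}\label{p:subupper}
$\Sub(X)\le10m$.
\end{proposition}

\begin{proof}
Let $\mu$ be submodular. By Lemma \ref{l:tel}, it suffices to prove (\ref{eq:compare}) with $\varepsilon=1/L$. Fix $n,n',v$, and write $d:=d_n$ and $t:=t_n$. Let $Y_\tau$ be the sum of the first $\tau$ terms of a sequence of independent $d$-pencils, and put $F(\tau):=\E[b(vY_\tau)]$. The increments $F(\tau+1)-F(\tau)$ lie in $[0,vd]$, and so some $\tau$ with $t\le\tau<2t$ satisfies
\begin{equation}\label{eq:pin}
F(\tau+2)-2F(\tau+1)+F(\tau)\le\frac{vd}{t}\le\frac{v}{2L^2}.
\end{equation}
Put $y:=vY_\tau$. Independently of $y$, draw a uniform line $\ell$, with points $u_1,\dots,u_L$, and then draw independent $d$-pencils $B_1,\dots,B_L$ with these centers. We apply Lemma \ref{l:sort} to the good $\ell$ and the vectors $z_a:=vB_a$, estimating its two sums in turn.

\emph{The interaction terms.} Let $\iota(u,u')\ge0$ be the expectation of $I_y(vB,vB')$ when $B$ and $B'$ are $d$-pencils with centers $u$ and $u'$, independent of each other and of $y$. The left-hand side of (\ref{eq:pin}) equals $\sum_{u,u'}\nu(u)\nu(u')\iota(u,u')$, where the sum is over ordered pairs. By Lemma \ref{l:lines}(i), two given distinct points both lie on $\ell$ with probability at most $2/N^2$. Hence
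\[
\sum_{a<a'}\E[I_y(z_a,z_{a'})]\le\frac1{N^2}\sum_{u,u'}\iota(u,u')\le4L^2\sum_{u,u'}\nu(u)\nu(u')\iota(u,u')\le2v .
\]

\emph{The increments.} If $a$ is chosen uniformly, then $u_a$ has distribution $\nu$. Given $u_a$, the line $\ell$ is uniform among the lines through $u_a$ and is independent of $B_a$. Therefore
\[
\alpha:=\frac1L\sum_a\E[b(ve^\ell\mid y+z_a)]
\]
is the expected increase in $b$ when a $(d+1)$-st line is added to a $d$-pencil in the presence of $\tau$ other independent pencils, each line having value $v$. Now build $vV_n$ one line at a time, pencil after pencil. Each of the $m$ steps adds a line to an incomplete pencil in the presence of fewer than $t\le\tau$ other pencils. By ultramodularity, each step increases $b$ by at most $\alpha$ in expectation. Thus $\alpha\ge v\gamma_n(v)$.

Lemma \ref{l:sort} now yields
\begin{equation}\label{eq:fresh}
\E[b(2ve^\ell\mid vY_\tau)]\ge2v\big(\gamma_n(v)-2/L\big).
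\end{equation}

\emph{Comparing the levels.} Take $V_{n'}$ independent of $Y_{2t}$. It is a sum of $m$ unit vectors, each belonging to a uniformly distributed line. Also, $Y_{2t}\ge Y_\tau$, and $Y_{2t}=V+V'$ for two copies $V,V'$ of $V_n$. By ultramodularity, (\ref{eq:superadd}), and (\ref{eq:fresh}),
\begin{align*}
\E[b(vY_{2t}+2vV_{n'})]&=\E[b(vY_{2t})]+\E[b(2vV_{n'}\mid vY_{2t})]\\
&\ge2vm\,\gamma_n(v)+2vm\big(\gamma_n(v)-2/L\big).
\end{align*}
Since $vY_{2t}+2vV_{n'}=\frac14(4vV)+\frac14(4vV')+\frac12(4vV_{n'})$, convexity bounds the left-hand side by $2vm\,\gamma_n(4v)+2vm\,\gamma_{n'}(4v)$. Dividing by $4vm$ gives (\ref{eq:compare}) with $\varepsilon=1/L$.
\end{proof}

\subsection{An Allocation-Monotonic Mechanism}

Call a set $S$ of points \emph{admissible} if $|S|\le2Lm$. Associate with it the allocation $g^S$ and the price $\delta(S)$ given by
\[
g^S_\ell:=\frac{\min\{|S\cap\ell|,8\}}{8},\qquad
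\delta(S):=|S|-\sum_\ell\big[\,|S\cap\ell|-8\,\big]_+ .
\]
So a point costs $1$, and there is a refund of $1$ for each eighth of a line that cannot be delivered. The buyer may also complete any line at a price of $1$ per eighth, or he may take all the goods at price $m$. His payoff is
\begin{equation}\label{eq:b}
b(x):=\max\Big\{\|x\|-m,\ \max_{S\text{ admissible}}\Big(\sum_\ell\max\{g^S_\ell x_\ell,\ x_\ell-8(1-g^S_\ell)\}-\delta(S)\Big)\Big\}.
\end{equation}
The function $\delta$ has the form of a predimension in the sense of Hrushovski (1993). The idea of combining expansion for small sets with a cap for large ones comes from the matroids of Balcan and Harvey (2011).

\begin{lemma}\label{l:cover}
Every admissible set $S$ satisfies $\delta(S)\ge0$ and can be covered by at most $\delta(S)$ lines. In particular, $|S|\le L\,\delta(S)$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of lines that contain at least $9$ points of $S$. Take any $j\le Lm+1$ of them, with union $W$. Counting each point of $W$ once for every chosen line through it beyond the first, Lemma \ref{l:lines}(ii) gives
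\begin{equation}\label{eq:excess}
\sum_{\ell\text{ chosen}}|S\cap\ell|-|S\cap W|\le Lj-|W|\le7j .
\end{equation}
Hence $|S|\ge2j$, and so $j\le Lm$. It follows that $|\mathcal J|\le Lm$, and we may choose all of $\mathcal J$. Then (\ref{eq:excess}) yields
\[
\delta(S)=|S\setminus W|+|S\cap W|-\sum_{\ell\in\mathcal J}|S\cap\ell|+8|\mathcal J|\ \ge\ |S\setminus W|+|\mathcal J| .
\]
Cover $S$ by $\mathcal J$ and one line through each point of $S\setminus W$.
\end{proof}

\begin{lemma}\label{l:supermod}
The function $b$ in (\ref{eq:b}) is a supermodular buyer payoff function.
\end{lemma}

\begin{proof}
It is a maximum of finitely many affine functions with gradients in $[0,1]^k$, and $b(\mathbf 0)=0$ because $\delta\ge0$ and $\delta(\emptyset)=0$. So it is a buyer payoff function.

Let $\tilde x_\ell:=\min\{x_\ell,8\}$. Then $b(x)=b(\tilde x)+\sum_\ell[x_\ell-8]_+$. The map $x\mapsto\tilde x$ preserves $\vee$ and $\wedge$, and so it suffices to prove supermodularity for vectors with coordinates in $[0,8]$. There $b(x)=\max\{\|x\|-m,\max_SU(x,S)\}$, where
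\[
U(x,S):=g^S\cdot x-\delta(S)=\sum_\ell\psi(x_\ell,|S\cap\ell|)-|S|
\]
and $\psi(\xi,c):=\xi\min\{c,8\}/8+[c-8]_+$.

The increment $\psi(\xi,c+1)-\psi(\xi,c)$ equals $\xi/8$ for $c<8$ and $1$ for $c\ge8$. It is thus nondecreasing in both $\xi\in[0,8]$ and $c$. Let $c,c',c^\cup,c^\cap$ be the numbers of points of a line $\ell$ in $S,S',S\cup S',S\cap S'$. Since $c^\cup-c=c'-c^\cap\ge0$ and $c\ge c^\cap$, for $x_\ell\ge x'_\ell$ we get
\[
\psi(x_\ell,c^\cup)-\psi(x_\ell,c)\ge\psi(x'_\ell,c')-\psi(x'_\ell,c^\cap),
\]
and symmetrically for $x'_\ell\ge x_\ell$. Summing over $\ell$,
\begin{equation}\label{eq:U}
U(x,S)+U(x',S')\le U(x\vee x',S\cup S')+U(x\wedge x',S\cap S').
\end{equation}

Now take $x,x'$ with coordinates in $[0,8]$. If $b(x)=\|x\|-m$, then
\[
b(x\vee x')-b(x)\ge\|x\vee x'\|-\|x\|=\|x'\|-\|x\wedge x'\|\ge b(x')-b(x\wedge x')
\]
by nonexpansiveness. The case $b(x')=\|x'\|-m$ is symmetric. In the remaining case $b(x)=U(x,S)>\|x\|-m$ and $b(x')=U(x',S')>\|x'\|-m$ for some admissible $S,S'$. Then $\delta(S),\delta(S')<m$, and so $|S|,|S'|\le Lm$ by Lemma \ref{l:cover}. Both $S\cup S'$ and $S\cap S'$ are therefore admissible, and (\ref{eq:U}) gives the required inequality.
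\end{proof}

\begin{proposition}\label{p:amlower}
$\AMon(X)\ge2^{-12}Lm$.
\end{proposition}

\begin{proof}
By (F2) there is an allocation-monotonic, seller-favorable mechanism $(q,s)$ with payoff function (\ref{eq:b}). Fix $n$, write $d:=d_n$ and $t:=t_n$, and put $r:=t/128$, which is an integer. Let $x:=(16/d)V_n$, so that each of the $t$ pencils has total value $16$. We claim that
\begin{equation}\label{eq:pays}
\Prob[s(x)\ge r]\ge1/2 .
\end{equation}

We exclude two events. The first is that two of the $m$ lines drawn for $V_n$ coincide. A given pair coincides with probability at most $2/N^2$, and so this event has probability at most $m^2/N^2\le1/4$.

Say that a pencil \emph{touches} a set of points if one of its lines meets that set. The second event is that some union $W$ of $r$ lines is touched by at least $8r$ of the pencils. For a fixed $W$, a uniform line meets $W$ with probability at most $2rL/N$. Each pencil thus touches $W$ with probability at most $2drL/N=mL/(64N)$, independently of the others. Since $\binom{128r}{8r}\le(16e)^{8r}$ and $mL\le\sqrt N$, the second event has probability at most
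\[
N^{3r}\Big(\frac{16e\,mL}{64N}\Big)^{8r}\le N^{3r}N^{-4r}\le\frac14 .
\]

Suppose that neither event occurs. Then every coordinate of $x$ is at most $16/d\le4$, and so $b(x)$ is attained by the grand bundle or by some option $(g^S,\delta(S))$. The set of centers of the pencils is admissible, has price at most $t$, and gives value at least $\|x\|/8=2t$. Hence $b(x)\ge t$. An option with $\delta(S)\le r$ has $S$ covered by $r$ lines, by Lemma \ref{l:cover}. Fewer than $8r$ pencils touch such an $S$, and so $g^S\cdot x<16\cdot8r=t$, and the option is not optimal. The grand bundle has price $m>r$. Thus some optimal option has a price above $r$, and seller favorability gives (\ref{eq:pays}).

Finally, put $\sigma:=4^{L-1}$ and use the allocation-monotonic mechanism $x\mapsto(q(x/\sigma),\sigma s(x/\sigma))$. Since $4^n/\sigma=16/d_n$, its revenue from level $n$ is at least
\[
4^{-n}\sigma\cdot\frac12\cdot\frac{t_n}{128}=\frac{d_nt_n}{2^{12}}=2^{-12}m .\qedhere
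\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}]
For large $k$ take $L:=\lfloor(\log_4k)/24\rfloor$, so that $N^3\le k$. Propositions \ref{p:subupper} and \ref{p:amlower} give a ratio of at least $2^{-12}L/10$. The finitely many other values of $k$ are covered by decreasing $c$, since the ratio is never below $1$.
\end{proof}

\section{Separable Subadditivity versus Allocation Monotonicity}\label{s:B}

Here the goods form a square grid, and the price of a set is proportional to the largest number of goods that it has in one row. This set function is a standard example of one that is far from every submodular function (see Badanidiyuru et al.\ 2012). We need more than that, because allocation-monotonic mechanisms may use lotteries and need not be submodular.

\begin{theorema}\label{th:B}
For every $k\ge4$ there are a $k$-good random valuation $X$ with finite support and a deterministic, monotonic, separably subadditive mechanism $\mu$ such that
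\[
R(\mu;X)=\E\|X\|\ \ge\ \frac{\lfloor\log_4k\rfloor}{6}\cdot\AMon(X)>0 .
\]
\end{theorema}

\begin{proof}
Put $L:=\lfloor\log_4k\rfloor$ and $m:=2^L$, and arrange $m^2$ goods in $m$ rows of size $m$. A set has \emph{level $n$} if it consists of $2^n$ goods in each of $m/2^n$ rows. Let $V_n$ be the indicator vector of a uniform set of level $n$, and let $X$ be the multilevel valuation with ratio $\rho=2$. Then $\E\|X\|=Lm$.

\emph{(i) The mechanism $\mu$.} For $w=1,\dots,m$ let $D_w(x)$ be the sum, over the rows, of the $w$-th largest value in the row. It is nonincreasing in $w$ and nondecreasing in $x$. Let $w(x)$ be the largest $w$ with $D_w(x)\ge m$, or $0$ if there is none. The buyer gets the $w(x)$ most valuable goods in each row and pays $m\,w(x)$. This payment is nondecreasing in $x$.

Consider the pricing function $p(g):=m\max_Cg(C)$, where $C$ ranges over the rows. The greatest value of an allocation whose row sums are at most $W\in[0,m]$ is $\int_0^WD_{\lceil w\rceil}(x)\,\mathrm dw$, and so the choice above is optimal under $p$. The function $p$ is nondecreasing, convex, and continuous, and hence canonical. It is also subadditive. At $x=2^nV_n$ we have $D_w(x)=m$ for $w\le2^n$ and $D_w(x)=0$ for larger $w$. The payment there is $m2^n=\|x\|$.

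\emph{(ii) $\AMon(X)\le6m$.} Let $b$ be the payoff function of an allocation-monotonic mechanism. We prove (\ref{eq:compare}) with $\varepsilon=0$. Fix $n<n'$, and draw a uniform set $A$ of level $n$. Then draw a set $A'$ of level $n'$ uniformly among those that use only rows met by $A$. By symmetry, $A'$ is a uniform set of level $n'$.

Let $i$ be a uniform element of $A'$. If $i\in A$, put $i':=i$. Otherwise let $i'$ be a uniform element of $A$ in the row of $i$. Put $\hat A:=(A\setminus\{i'\})\cup\{i\}$. The distribution of $(\hat A,i)$ is invariant under permutations of the rows and within rows. So $\hat A$ is a uniform set of level $n$, and $i$ is a uniform element of it. Since $\hat A\setminus\{i\}\subseteq A$, ultramodularity gives
\[
\E[b(ve^i\mid v\one_A)]\ge\E[b(ve^i\mid v\one_{\hat A\setminus\{i\}})]\ge\frac1m\E[b(v\one_{\hat A})]=v\gamma_n(v).
\]
For the second inequality, add the goods of $\hat A$ one at a time and note that each adds the most when it comes last. By (\ref{eq:superadd}),
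\[
\E[b(v\one_A+v\one_{A'})]\ge\E[b(v\one_A)]+m\,\E[b(ve^i\mid v\one_A)]\ge2vm\,\gamma_n(v).
\]
By convexity, the left-hand side is at most $vm\,\gamma_n(2v)+vm\,\gamma_{n'}(2v)$. This is (\ref{eq:compare}), and Lemma \ref{l:tel} completes the proof.
\end{proof}

\section{Lotteries in Submodular Mechanisms}\label{s:C}

By Theorem \ref{th:A} and (\ref{eq:chain}), lotteries may multiply the allocation-monotonic revenue by $\Theta(\log k)$. Under submodular prices they are worth much less.

\begin{theorema}\label{th:C}
There are constants $c,C>0$ such that for every $k\ge3$:
\begin{description}
\item[(i)] some $k$-good random valuation $X$ with finite support satisfies
\[
\Sub(X)\ge c\ln\ln k\cdot\SubD(X)>0;
\]
\item[(ii)] every $k$-good random valuation $X$ satisfies
\[
\Sub(X)\le C\ln\ln k\cdot\SubD(X).
\]
\end{description}
\end{theorema}

By (\ref{eq:chain}), it suffices to treat $k\ge8$.

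\subsection{The Lower Bound}

With lotteries, different fractions of a good can be sold at very different prices, each bundled with different partners. Under deterministic submodular prices, a good matters only at the scale of its own price.

\begin{proof}[Proof of Theorem \ref{th:C}(i)]
Let $J\ge2$ be the largest integer with $J^J\le k$, and put $H:=1+1/2+\dots+1/J$. Since $(J+1)^2>\ln k$, we have $H\ge\ln(J+1)\ge\frac12\ln\ln k$.

The goods are the nodes of a complete $J$-ary tree, with heights from $0$ (the leaves) to $J-1$ (the root). There are $n:=J^{J-1}$ paths $\Pi_1,\dots,\Pi_n$ from the root to a leaf. A node $i$ of height $h$ gets the weight $w_i:=J^{-h}$. It lies on $1/w_i$ paths, and $\sum_i1/w_i=Jn$.

Put $M:=(nJ)^2$. For $j=1,\dots,n$, with probability $M^{-j}$ the valuation has \emph{scale $j$}. This means that $(y_i)_{i\in\Pi_j}$ is a uniform permutation of $(1,1/2,\dots,1/J)$, that $X_i=M^jy_i/w_i$ for $i\in\Pi_j$, and that $X_i=0$ elsewhere. With the remaining probability $X=\mathbf 0$. Note that $\Rev(y_i)=1/J$ and $\E[y_i]=H/J$.

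\emph{(a) $\Sub(X)\ge nH/4$.} For $j=0,\dots,n$ define $g^j\in[0,1]^k$ by $g^j_i:=w_i\,|\{j'\le j:i\in\Pi_{j'}\}|$. Put $P_j:=HM^j/2$ and
\[
p(g):=\sum_{j=1}^nP_j\,u_j(g),\qquad u_j(g):=\max_{i\in\Pi_j}\frac{[g_i-g^{j-1}_i]_+}{w_i}.
\]
Each $u_j$ is continuous, convex, and nondecreasing, and vanishes at $\mathbf 0$. It is submodular because $u_j(g\vee h)=\max\{u_j(g),u_j(h)\}$ and $u_j(g\wedge h)\le\min\{u_j(g),u_j(h)\}$. So $p$ is the canonical pricing function of a submodular mechanism.

We have $u_j(g^j)=1$, while $u_{j'}(g^j)=0$ for $j'>j$ and $u_{j'}(g^j)\le n$ for $j'<j$. Hence $p(g^j)\le(1+n/(M-1))P_j\le\frac32P_j$. A valuation $x$ of scale $j$ has $\sum_iw_ix_i=2P_j$, and so buying $g^j$ shows that $b(x)\ge g^{j-1}\cdot x+P_j/2$. On the other hand,
\[
q(x)\cdot x\le g^{j-1}\cdot x+2P_j\,u_j(q(x))\le g^{j-1}\cdot x+2s(x),
\]
which gives $b(x)\le g^{j-1}\cdot x+s(x)$. Thus $s(x)\ge P_j/2$, and each scale contributes at least $H/4$ to the revenue.

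\emph{(b) $\SubD(X)\le7n$.} Take a deterministic submodular mechanism with set prices $f$, and put $\pi_i:=f(\{i\})$. If $x$ buys $A$, then $f(A)\le f(B)+x(A\setminus B)$ for all $B\subseteq A$. Therefore
\begin{equation}\label{eq:min}
\max_{i\in A}\pi_i\le s(x)\le\sum_{i\in A}\min\{x_i,\pi_i\}.
\end{equation}
Call $i\in\Pi_j$ \emph{active at $j$} if $M^{j-1/2}<\pi_i\le M^{j+1/2}$. Each good is active at no more than one scale. Let $x$ have scale $j$. Since $\|x\|\le M^{j+1/2}$, it buys no good with $\pi_i>M^{j+1/2}$. The goods that are not active at $j$ thus contribute at most $JM^{j-1/2}$ to the sum in (\ref{eq:min}).

If some goods are active at $j$, let $i=i_j$ be the highest one in the tree. Let $z$ be $JM^{j-1/2}$ plus the total value of the nodes of $\Pi_j$ below $i$. We claim that
\[
s(x)\le\pi_i\one_{\{x_i\ge\pi_i/2\}}+2z .
\]
If $i\notin A$, then $s(x)\le z$. If $i\in A$, then $\pi_i\le s(x)\le\min\{x_i,\pi_i\}+z$. This proves the claim when $x_i\ge\pi_i/2$, and when $x_i<\pi_i/2$ it gives $x_i<z$ and so $s(x)\le2z$.

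Given scale $j$, the first term has expectation at most $2M^j/(Jw_i)$. The nodes below $i$ have expected total value at most $M^j(H/J)/((J-1)w_i)\le2M^j/(Jw_i)$. The nodes $i_j$ are distinct, and so the revenue is at most
\[
\sum_i\frac{6}{Jw_i}+2nJM^{-1/2}=6n+2\le7n .
\]
By (a) and (b), the ratio of the two revenues is at least $H/28$.
\end{proof}

\subsection{The Upper Bound}

We cut the probability of each good into thin slices and group the slices into layers, so that only polylogarithmically many layers matter to any one buyer. We then assign each good to at most one layer, at random, and sell it there in full. The last step scales all prices by a random factor, a device of Briest et al.\ (2015) and Chawla, Teng, and Tzamos (2022, Lemma 3.1). Its cost is the logarithm of the number of layers that matter.

\begin{proof}[Proof of Theorem \ref{th:C}(ii)]
Let $\mu=(q,s)$ be submodular, with canonical pricing function $p$. In particular, $p(g\vee h)\le p(g)+p(h)$. Put $r_i:=\Rev(X_i)$ and $r:=\sum_ir_i$. Since $r\le\SubD(X)$, we may assume that $r$ is finite. Put $T:=\lceil1+3\ln k\rceil$, which is at most $k$ for $k\ge8$.

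\emph{(a) The layers.} For each good $i$ and integer $j$ let
\[
\theta_{ij}:=\max\{\theta\in[0,1]:p(\theta e^i)\le k^j\},\qquad a_{ij}:=\theta_{i,j-2},\qquad\varepsilon_{ij}:=\theta_{i,j+1}-\theta_{i,j-2}.
\]
The maximum exists by lower semicontinuity, and $\sum_j\varepsilon_{ij}\le3$ for each $i$. Call $i$ \emph{wide at $j$} if $\varepsilon_{ij}>0$ and $\varepsilon_{ij}\ge k^{-2}\max_{i'}\varepsilon_{i'j}$. In that case let $w_{ij}$ be the integer power of $2$ in $(\varepsilon_{ij}/(2T),\,\varepsilon_{ij}/T]$. Otherwise let $w_{ij}:=\varepsilon_{ij}$. Since $\sum_j\max_{i'}\varepsilon_{i'j}\le3k$,
\begin{equation}\label{eq:w}
\sum_jw_{ij}\le\frac3T+\frac3k\le\frac6T .
\end{equation}

A \emph{layer of scale $j$} is a triple $\omega=(j,w,n)$, with $n\ge1$ an integer, for which the set
\[
G_\omega:=\{i:\ i\text{ is wide at }j,\ w_{ij}=w,\ nw\le\varepsilon_{ij}\}
\]
is nonempty. Its \emph{width} is $w_\omega:=w$. At each scale there are at most $2\log_2k+2$ widths, and $n<2T$. So each scale has at most
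\[
\Lambda:=2T(2\log_2k+2)=O(\log^2k)
\]
layers. The layers that contain a given good have total width at most $3$. For $\omega=(j,w,n)$ define the finite, nondecreasing, submodular set function
\[
f_\omega(A):=p\Big(\sum_{i\in A}(a_{ij}+nw)e^i\Big)\qquad(A\subseteq G_\omega).
\]

\emph{(b) Two error terms.} Let
\[
E_j:=\{x:\ k^j\le s(x)<k^{j+1},\ \text{and }\varepsilon_{ij}x_i\le k^{j+1}\text{ for all }i\}.
\]
Since $\Prob[\varepsilon_{ij}X_i>k^{j+1}]\le\varepsilon_{ij}r_i/k^{j+1}$, the valuations outside $\bigcup_jE_j$ contribute at most $\sum_{i,j}\varepsilon_{ij}r_i\le3r$ to $R(\mu;X)$. Next, let
\[
Z_j(x):=\sum_iw_{ij}x_i\,\one_{\{k^{j-2}<w_{ij}x_i\le k^{j+1}\}} .
\]
Integrating the tail bound $\Prob[w_{ij}X_i\ge t]\le w_{ij}r_i/t$ shows that the $i$-th term has expectation at most $w_{ij}r_i(1+3\ln k)$. By (\ref{eq:w}), $\sum_j\E[Z_j(X)]\le6r$.

\emph{(c) Splitting the payment among the layers.} Fix $x\in E_j$. For each layer $\omega=(j,w,n)$ of this scale put
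\[
A_\omega:=\{i\in G_\omega:q_i(x)\ge a_{ij}+nw\},\qquad
\phi_\omega(U):=\min_{B\subseteq U}\big(f_\omega(B)+w\,x(U\setminus B)\big).
\]
Note that $f_\omega(A_\omega)\le s(x)$. We claim that
\begin{equation}\label{eq:split}
\sum_{\omega\text{ of scale }j}\phi_\omega(A_\omega)\ge\tfrac12s(x)-Z_j(x).
\end{equation}

Let $B_\omega$ attain the minimum in $\phi_\omega(A_\omega)$. Let $g$ be the coordinatewise maximum of $(a_{ij})_{i\in K}$ and of all the vectors $\sum_{i\in B_\omega}(a_{ij}+nw)e^i$. Then $p(g)\le k^{j-1}+\sum_\omega f_\omega(B_\omega)$. Moreover, for each $i$,
\begin{equation}\label{eq:round}
q_i(x)-g_i\le w_{ij}+\sum_{\omega:\,i\in A_\omega\setminus B_\omega}w_\omega .
\end{equation}
Indeed, $s(x)<k^{j+1}$ implies that $q_i(x)\le a_{ij}+\varepsilon_{ij}$, which gives (\ref{eq:round}) if $i$ is not wide. It is also clear if $q_i(x)<a_{ij}$. In the remaining case write $g_i=a_{ij}+n'w_{ij}$ and put $n^*:=\lfloor(q_i(x)-a_{ij})/w_{ij}\rfloor\ge n'$. Then $i\in A_\omega\setminus B_\omega$ for each $\omega=(j,w_{ij},n)$ with $n'<n\le n^*$, and (\ref{eq:round}) follows.

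The buyer weakly prefers $q(x)$ to $g$, and so
\[
s(x)\le p(g)+(q(x)-g)\cdot x\le k^{j-1}+\sum_\omega\phi_\omega(A_\omega)+\sum_iw_{ij}x_i .
\]
Since $x\in E_j$ and $w_{ij}\le\varepsilon_{ij}$, the last sum is at most $k^{j-1}+Z_j(x)$. As $2k^{j-1}\le s(x)/2$, we obtain (\ref{eq:split}).

\emph{(d) A random deterministic mechanism.} Fix $j_0$, and consider only the scales with $|j|\le j_0$. Select each layer $\omega$ independently with probability $w_\omega/6$. For a selected layer $\omega$, let $K_\omega$ consist of the goods of $G_\omega$ that lie in no other selected layer. Given that $\omega$ is selected, each of its goods is in $K_\omega$ with probability at least $1/2$. Put $\kappa:=\lceil\log_2(8\Lambda)\rceil$, and independently draw $\lambda$ uniformly from $\{1,2^{-1},\dots,2^{-\kappa}\}$. Offer each set $A\subseteq K$ at the price
\[
\sum_{\omega\text{ selected}}\frac{\lambda}{w_\omega}\,f_\omega(A\cap K_\omega).
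\]
Every realization is a deterministic submodular mechanism. If $\bar s(x)$ denotes the expected payment of $x$, then $\E[\bar s(X)]\le\SubD(X)$.

The sets $K_\omega$ are disjoint, and so the buyer optimizes in each layer separately. Fix $x\in E_j$ and a selected layer $\omega$ of scale $j$, and put
\[
\beta(\lambda):=\max_{B\subseteq K_\omega}\big(w_\omega x(B)-\lambda f_\omega(B)\big).
\]
If he buys $B$ at the factor $\lambda$, then $\beta(2\lambda)\ge\beta(\lambda)-\lambda f_\omega(B)$. His payment in this layer is therefore at least $(\beta(\lambda)-\beta(2\lambda))/w_\omega$, and its average over $\lambda$ is at least
\[
\frac{\beta(2^{-\kappa})-\beta(2)}{(\kappa+1)\,w_\omega}.
\]
Let $B$ attain $\beta(2)$, and put $U:=A_\omega\cap K_\omega$. Using the set $B\cup U$ at the factor $2^{-\kappa}$,
\[
\beta(2^{-\kappa})-\beta(2)\ge w_\omega x(U\setminus B)+f_\omega(B)-2^{-\kappa}f_\omega(U)\ge\phi_\omega(U)-\frac{s(x)}{8\Lambda}.
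\]

The function $\phi_\omega$ vanishes at $\emptyset$ and is nondecreasing. It is also submodular: given minimizers for two sets, use their union and their intersection. Its marginal increments along any ordering of $A_\omega$ thus form a vector $z\ge0$ with $z(A_\omega)=\phi_\omega(A_\omega)$ and $z(U)\le\phi_\omega(U)$ for all $U\subseteq A_\omega$. So, given that $\omega$ is selected, $\phi_\omega(A_\omega\cap K_\omega)$ has expectation at least $\phi_\omega(A_\omega)/2$.

Summing over the at most $\Lambda$ layers of scale $j$ and using (\ref{eq:split}),
\[
\bar s(x)\ge\frac1{6(\kappa+1)}\Big(\frac12\sum_\omega\phi_\omega(A_\omega)-\frac{s(x)}8\Big)\ge\frac{s(x)-4Z_j(x)}{48(\kappa+1)}
\]
for all $x\in E_j$ with $|j|\le j_0$. Take expectations, let $j_0\to\infty$, and add the error terms from (b):
\[
R(\mu;X)\le48(\kappa+1)\cdot\SubD(X)+27r .
\]
Since $r\le\SubD(X)$ and $\kappa=O(\log\log k)$, the theorem follows.
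\end{proof}

\section{Open Problems}\label{s:open}

\begin{enumerate}
\item We have not optimized the constants. The largest ratio of $\Sadd$ to $\AMon$ lies between $\lfloor\log_4k\rfloor/6$ and $2\ln(2k)$, and the ranges left by Theorems \ref{th:A} and \ref{th:C} are wider. What are the leading constants?
\item Our proof of Theorem \ref{th:A} gives a gap only for very large $k$. For three goods the largest ratio of $\AMon$ to $\Sub$ is at least $20/19$, by Example \ref{ex:three}. What is its value?
\item Is there a natural condition on prices whose revenue is within a constant factor of $\AMon$ for every valuation? By Theorems \ref{th:A} and \ref{th:B}, it cannot imply submodularity, and it cannot follow from separable subadditivity and monotonicity.
\end{enumerate}

\appendix

\section{Appendices}

\subsection{Appendix: The Three-Good Example}\label{a:three}

In Example \ref{ex:three} the first two valuations buy both tickets, and the other two buy one ticket each. The revenue is $10/6$.

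Let $\mu$ be submodular. Put $\alpha:=b(1,1,0)$ and $\beta:=b(0,0,2)$. Let $(g,\pi)$ and $(h,\pi')$ be the allocations and payments at $(1/2,0,1)$ and $(0,1/2,1)$. By symmetry we may assume that $g_3\le h_3$. IR gives $g_1+2g_3\ge2\pi$ and $h_2+2h_3\ge2\pi'$. By IC,
\[
\beta\ge2h_3-\pi'\ge\pi'-h_2 .
\]
The valuation $(1,1,0)$ can buy $g\vee h$, and $(0,0,2)$ can buy $g\wedge h$. By submodularity,
\[
\alpha+\beta\ge g_1+h_2+2g_3-\pi-\pi'\ge\pi+h_2-\pi'\ge\pi-\beta .
\]
Thus $\pi\le2\alpha+2\beta$. Since $\pi'\le3/2$,
\[
6R(\mu;X)\le2(2-\alpha)+2(2-\beta)+\pi+\pi'\le19/2 .
\]

\subsection{Appendix: The Family of Lines}\label{a:lines}

\begin{proof}[Proof of Lemma \ref{l:lines}]
Draw $N^3$ lines, choosing every point of every line independently and uniformly in its column. The number of lines through two given points in different columns is binomial with mean $N$. By the Chernoff bound, (i) fails with probability at most $2(LN)^2e^{-N/8}$.

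For (ii), fix $j\le Lm+1$ of the lines and reveal their $Lj$ points one at a time. Whatever has been revealed, the next point repeats an earlier one with probability at most $j/N$. Since $Lj\le2L^2m\le\sqrt N$, the probability of at least $7j$ repetitions is at most
\[
\binom{Lj}{7j}\Big(\frac jN\Big)^{7j}\le\Big(\frac{eLj}{7N}\Big)^{7j}\le N^{-7j/2}.
\]
There are at most $N^{3j}$ choices of the $j$ lines, and so (ii) fails with probability at most $\sum_{j\ge1}N^{-j/2}$. Both failure probabilities tend to $0$ as $L\to\infty$. For $L>14$, property (ii) with $j=2$ also shows that the lines are distinct.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}

\item Babaioff, M., N. Immorlica, B. Lucier, and S. M. Weinberg (2014), ``A Simple and Approximately Optimal Mechanism for an Additive Buyer,'' \emph{FOCS 2014}; arXiv:1405.6146.

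\item Babaioff, M., N. Nisan, and A. Rubinstein (2018), ``Optimal Deterministic Mechanisms for an Additive Buyer,'' \emph{EC 2018}; arXiv:1804.06867.

\item Badanidiyuru, A., S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden (2012), ``Sketching Valuation Functions,'' \emph{SODA 2012}.

\item Balcan, M.-F. and N. J. A. Harvey (2011), ``Learning Submodular Functions,'' \emph{STOC 2011}.

\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for Selling Multiple Goods,'' arXiv:2210.17150.

\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015), ``Pricing Lotteries,'' \emph{Journal of Economic Theory} 156.

\item Chawla, S., Y. Teng, and C. Tzamos (2022), ``Buy-Many Mechanisms Are Not Much Better than Item Pricing,'' \emph{Games and Economic Behavior} 134; arXiv:1902.10315.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with Multiple Items,'' \emph{Journal of Economic Theory} 172; arXiv:1204.1846.

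\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory} 183; arXiv:1304.6116.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods: Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10, 893--922.

\item Hrushovski, E. (1993), ``A New Strongly Minimal Set,'' \emph{Annals of Pure and Applied Logic} 62.

\item Lov\'asz, L. (1983), ``Submodular Functions and Convexity,'' in \emph{Mathematical Programming: The State of the Art}, Springer.

\item Marinacci, M. and L. Montrucchio (2005), ``Ultramodular Functions,'' \emph{Mathematics of Operations Research} 30.

\item Montanari, A. (2008), ``Estimating Random Variables from Random Sparse Observations,'' \emph{European Transactions on Telecommunications} 19.

\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of Operations Research} 6.

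\item Raghavendra, P. and N. Tan (2012), ``Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies,'' \emph{SODA 2012}.

\end{list}

\end{document}
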